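# PARETO CRITICAL FRONTS WITHOUT DENSE DIRECTIONS: STAGED DIRECT MULTISEARCH FOR SMOOTH, LINEARLY CONSTRAINED PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Direct multisearch (DMS) approximates a Pareto front by polling around the members of a list of nondominated points. Its convergence theorem, due to Custódio, Madeira, Vaz, and Vicente, guarantees one Pareto critical limit point and requires dense refining directions, even for smooth functions. It therefore does not cover coordinate polling.

We remove the density requirement for continuously differentiable, possibly nonconvex, objectives with a compact level set. The problem may be unconstrained or have linear constraints to which the poll directions conform. We require DMS to keep all the nondominated points it accepts and to reduce its step sizes in stages, as happens when the largest step is polled first. Then *every* point of the limit front is the value of a Pareto critical limit point. After a pruning that needs no function evaluations and preserves the limit front, *all* limit points of the lists are critical. Examples show that neither the two requirements nor the pruning can be omitted. For locally Lipschitz objectives, under the original density and hypertangent hypotheses, these limit points are Clarke stationary for a single weighted sum.

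Under Lipschitz gradients, at most bound constraints, and an at most quadratic forcing function, we also show what a final step size $h$ certifies. Every list point is dominated, up to $O(\delta)$, by a list point that is $O(h/\delta)$-critical, and this order is sharp. For unconstrained convex problems, the list approximates the entire Pareto front to the sharp order $O(h)$.

**Key words.** Multiobjective optimization, direct multisearch, positive spanning sets, Pareto criticality, normal cones, stopping criteria.

**AMS subject classifications.** 90C29, 90C30, 90C56.

## 1. Introduction.

When conflicting objectives are computed by a simulation, one often wants a whole set of compromises and has only function values to work with. Direct multisearch (DMS), introduced by Custódio, Madeira, Vaz, and Vicente [7], is designed for this situation. It stores a list of nondominated points and improves it by polling along positive spanning sets.

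For one smooth objective, a fixed positive spanning set suffices, because it contains a descent direction at every noncritical point [10]. With several objectives, the common descent directions may form a cone so thin that it misses all the poll directions. Accordingly, the main theorem of [7, Theorem 4.9] assumes that the refining directions are dense, and the paper regards this as necessary even without constraints. Its experiments nevertheless recover whole fronts with the $2n$ coordinate directions.

Later analyses keep a hypothesis of this kind. Liuzzi, Lucidi, and Rinaldi [13] and Bigeon, Le Digabel, and Salomon [2] obtain sets of stationary points by following linked sequences, with dense directions. The complexity bounds of Custódio, Diouane, Garmanjani, and Riccietti [6] concern one list point, and those of Liuzzi and Lucidi [12] also cover a whole list. Both assume that the poll set contains a common descent direction within a constant factor of the steepest one. The recent account [8, Theorem 2.4] still states the theorem of [7] in its original form. Density has been avoided by other kinds of methods, which compute a common descent direction from an approximate Jacobian [5] or from gradients [11].

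We show that, on smooth problems, DMS never needs to poll a common descent direction. The analysis in [7] compares a rejected poll point with its own poll center. The algorithm, however, has compared it with the entire list. Once all list points have been polled without success, this extra information yields one weight vector that works for all the poll directions at once. The resulting inequality is linear in the direction, so positive spanning can replace density. It holds along the whole limit front, and every normal to that front occurs as a weight vector (Theorems 4.7 and 4.8, Corollary 4.9).

Compared with [7], we assume Lipschitz continuity near the whole level set, and we restrict two choices left free there: the trial list and the ordering. For nonsmooth objectives density cannot be removed, as is known for a single objective [10]. In that case we strengthen the conclusion instead.

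Several ingredients come from elsewhere. Our settled lists resemble the Pareto local optimum sets of combinatorial optimization [15]. The scalarization in the proofs is a reference point function in the sense of Wierzbicki [17], and the projection argument is in the spirit of Blackwell [3]. Choosing poll centers by the size of their steps is done in [2]. Section 5 extends to fronts the classical bound on the gradient in terms of the step size [10].

Section 2 states the algorithm, and Section 3 shows on an example why the ordering matters. Section 4 contains the convergence analysis and Section 5 the quantitative results. We conclude in Section 6. Two counting arguments are left to an Appendix.

We finish this Introduction with notation. The problem is

$$\min\ F(x)=(f_1(x),\ldots,f_m(x))^\top\quad\text{s.t.}\quad x\in\Omega,$$

where $F:\mathbb R^n\to\mathbb R^m$ and $\Omega$ is closed. Inequalities between vectors and the positive part $u_+$ are taken componentwise. A point $x$ dominates $x'$ if $F(x)\le F(x')$ and $F(x)\ne F(x')$. We write $\mathbf 1$ for the vector of ones, $\|\cdot\|$ for the Euclidean norm, and $\Lambda=\{\lambda\ge0:\mathbf 1^\top\lambda=1\}$. The cosine measure of a finite set $D$ of nonzero vectors is

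$$\operatorname{cm}(D)=\min_{\|u\|=1}\max_{d\in D}\ u^\top d/\|d\|.$$

It is positive exactly when $D$ positively spans $\mathbb R^n$, and equals $1/\sqrt n$ for the coordinate directions $\pm e_1,\ldots,\pm e_n$.

## 2. Direct multisearch in stages.

At iteration $k$, DMS holds a finite list $L_k$ of feasible, mutually nondominated points, each with its own step size. The region of objective space covered by the list is

$$A_k=F(L_k)+\mathbb R^m_+.$$

Let $\bar\rho$ be either zero (simple decrease) or a forcing function (sufficient decrease). A forcing function is positive, continuous, and nondecreasing, with $\bar\rho(t)/t\to0$ as $t\downarrow0$. A trial point $x'$ is *accepted* if

$$x'\in\Omega\quad\text{and}\quad F(x')+\bar\rho(t)\mathbf 1\notin A_k,$$

where $t=\alpha_k$ for a search point and $t=\alpha_k\|d\|$ for a poll point $x_k+\alpha_kd$.

**Algorithm 2.1 (Staged DMS).**

**Initialization.** Choose $0<\beta_1\le\beta_2<1\le\gamma$ and tolerances $\alpha_0\ge\tau_1>\tau_2>\cdots$ tending to zero. Choose a list $L_0$, a point $x_0\in L_0$ to be selected first, and give all points of $L_0$ the step size $\alpha_0$. Set $k=0$.

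**Stage $j=1,2,\ldots$** While some point of $L_k$ has step size at least $\tau_j$:

1. **Selection.** Let $x_k$ be any such point, and $\alpha_k$ its step size.
2. **Search.** Optionally, test finitely many points. If one is accepted, go to Step 4.
3. **Poll.** Choose a finite set $D_k$ of nonzero directions and test $x_k+\alpha_kd$ for $d\in D_k$.
4. **Update.** If some point was accepted, the iteration is *successful*. Then $L_{k+1}$ consists of the nondominated points among $L_k$ and the accepted points. The new points, and $x_k$ if it survives, receive a step size in $[\alpha_k,\gamma\alpha_k]$. Otherwise the iteration is *unsuccessful*, the points are unchanged, and $x_k$ receives a step size in $[\beta_1\alpha_k,\beta_2\alpha_k]$. Increase $k$ by one.

When no such point remains, set $k_j=k$ and begin the next stage.

This is an instance of [7, Algorithm 2.1]. We comment on the two choices that have been made.

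**The trial list.** Accepted points are discarded only when they are dominated. This is the option $L_{trial}=L_{filtered}$ used in the experiments of [7]. Note that $A_k\subseteq A_{k+1}$. We put

$$A_*=\operatorname{cl}\bigcup_kA_k$$

and call the set of minimal elements of $A_*$ the *limit front*.

**The ordering.** Within a stage the order is arbitrary, so a queue or a spread metric may be used. Always selecting a point of largest step size is admissible for every sequence of tolerances. A single stage amounts to the stopping test of [7, Section 6.1], provided that points already below the tolerance are no longer selected.

## 3. A worked example.

Consider

$$F(x)=(x_1-5x_2,\ x_2-5x_1)^\top,\qquad\Omega=[-10,10]^2.$$

The direction $(1,1)$ decreases both objectives, so no interior point is critical. No coordinate direction decreases both. We use coordinate polling with $\bar\rho=0$, $\gamma=1$, $\beta_1=\beta_2=1/2$, and no search step.

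**Keeping a single point.** The variant [7, Algorithm 2.4] moves only to a point that dominates the current one. Here it never moves.

**Ignoring the stages.** Now keep the full list, and start from

$$S=\{(0,0),(2,0),(0,2),(2,-2)\}$$

with all step sizes equal to $2$. When $x-x'$ has integer entries of modulus at most $5$, the point $x$ dominates $x'$ exactly if both entries are positive. This gives the following run.

| $k$ | Center | Step | Added | Removed |
|---|---|---|---|---|
| 0 | $(0,0)$ | 2 | none | none |
| 1 | $(0,0)$ | 1 | $(1,0),(0,1)$ | none |
| 2 | $(1,0)$ | 1 | $(1,1)$ | $(0,0)$ |
| 3 | $(1,1)$ | 1 | $(2,1),(1,2)$ | $(1,0),(0,1)$ |
| 4 | $(2,1)$ | 1 | $(3,1),(2,2)$ | $(2,0),(2,-2),(1,1)$ |
| 5 | $(2,2)$ | 1 | $(3,2),(2,3)$ | $(2,1),(1,2),(0,2)$ |

The list is now $(2,2)+\frac12S$, with all step sizes equal to $1$. Since $F$ is linear, the six iterations can be repeated at half the scale, indefinitely. The lists shrink to the noncritical point $(4,4)$.

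In this run no point is neglected forever, all step sizes tend to zero, and the selected step is always at least half the largest one. By Corollary 4.9 below, selecting the largest step makes the whole limit front critical.

## 4. Convergence analysis.

We use the following assumptions. Neither involves density.

**Assumption 4.1.** *The level set $X_0=\bigcup_{i=1}^m\{x\in\Omega:f_i(x)\le f_i(x_0)\}$ is compact, and $F$ is Lipschitz continuous near each of its points.*

**Assumption 4.2.** *There are $d_{\min}>0$ and a nondecreasing function $\omega$, with $\omega(t)\to0$ as $t\downarrow0$, such that $\|d\|\ge d_{\min}$ and $\alpha_k\|d\|\le\omega(\alpha_k)$ for all $k$ and $d\in D_k$. If $\bar\rho=0$, the trial points of each stage lie in finitely many translates of a lattice.*

The lattice condition is the purpose of the mesh rules in [7, Section A.1]. It clearly holds for the parameters of Section 3. All lists lie in $X_0$, because $F(x_0)\in A_k$ and so any feasible point outside $X_0$ is dominated by a member of $L_k$.

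The idea of the analysis is geometric. Place a ball in the complement of $A_k$ so that it touches $A_k$. The contact is due to some list point $x$. If a poll around $x$ has failed, the values of all its poll points stay out of the ball. To first order they therefore lie on one side of a single hyperplane, whose normal is the weight vector we need.

### 4.1. Settled lists and weighted refining subsequences.

**Definition 4.1.** *The list $L_k$ is $h$-settled if, for each $x\in L_k$, there is an unsuccessful iteration $\ell=\ell(x)<k$ with $x_\ell=x$ and $\alpha_\ell\|d\|\le h$ for all $d\in D_\ell$.*

Since $A_\ell\subseteq A_k$, each point $x$ of such a list satisfies

$$F(x+\alpha_\ell d)+\bar\rho(\alpha_\ell\|d\|)\mathbf 1\in A_k\qquad\text{for all }d\in D_\ell\text{ with }x+\alpha_\ell d\in\Omega.\tag{4.1}$$

The next lemma is proved in Section A.1.

**Lemma 4.2.** *Under Assumptions 4.1 and 4.2, every stage is finite, $k_j\to\infty$, and $L_{k_j}$ is $h_j$-settled with $h_j=\omega(\tau_j/\beta_1)\to0$.*

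For every $w\in\mathbb R^m$ we have $\operatorname{dist}(w,A_k)=\min_{x\in L_k}\|(F(x)-w)_+\|$.

**Definition 4.3.** *For $w\notin A_k$, a point $x\in L_k$ attaining this minimum is a leader for $w$. Its weight is*

$$\lambda=(F(x)-w)_+/\|(F(x)-w)_+\|_1\in\Lambda.$$

*For $\delta>0$, the pruned list $P_k(\delta)$ consists of the leaders for the vectors $F(\hat x)-\delta\mathbf 1$, $\hat x\in L_k$.*

Pruning uses stored values only and does not affect the run. Let $w=F(\hat x)-\delta\mathbf 1$ with $\hat x\in L_k$. No list point is strictly better than $\hat x$ in all objectives, so

$$\delta\le\operatorname{dist}(w,A_k)\le\sqrt m\,\delta.\tag{4.2}$$

The upper bound shows that little is lost by pruning:

$$\text{for each }\hat x\in L_k\text{ there is }x\in P_k(\delta)\text{ with }F(x)\le F(\hat x)+(\sqrt m-1)\delta\mathbf 1.\tag{4.3}$$

**Lemma 4.4.** *Let $L_k$ be $h$-settled, let $x$ be a leader for $w\notin A_k$ with weight $\lambda$, and let $\ell=\ell(x)$. For every $d\in D_\ell$ with $x+\alpha_\ell d\in\Omega$, the vector*

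$$v=F(x+\alpha_\ell d)-F(x)+\bar\rho(\alpha_\ell\|d\|)\mathbf 1$$

*satisfies*

$$\lambda^\top v\ge-\frac{\|v\|^2}{2\operatorname{dist}(w,A_k)}.$$

*Proof.* Put $u=(F(x)-w)_+$. By (4.1), $F(x)+v\in A_k$. As $w+u\ge F(x)$, also $w+u+v\in A_k$. Hence $\|u+v\|\ge\operatorname{dist}(w,A_k)=\|u\|$, that is, $2u^\top v\ge-\|v\|^2$. Divide by $2\|u\|_1$ and use $\|u\|_1\ge\|u\|$. □

As in [1, 7], a *refining subsequence* $\{x_k\}_{k\in K}$ consists of centers of unsuccessful iterations with $\alpha_k\to0$. Its *refining directions* are the limit points of vectors $d_k/\|d_k\|$, taken along subsets of $K$, with $d_k\in D_k$ and $x_k+\alpha_kd_k\in\Omega$.

**Definition 4.5.** *Let $\lambda\in\Lambda$. A refining subsequence $\{x_k\}_{k\in K}$ is $\lambda$-refining if there are $\epsilon_k\to0$ such that*

$$\lambda^\top F(x_k+\alpha_kd)\ge\lambda^\top F(x_k)-\epsilon_k\alpha_k\|d\|\tag{4.4}$$

*for all $k\in K$ and all $d\in D_k$ with $x_k+\alpha_kd\in\Omega$.*

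Such a subsequence behaves like one generated by single objective direct search on $\lambda^\top F$.

**Lemma 4.6.** *Let Assumptions 4.1 and 4.2 hold. For $j$ in an infinite set, let $z_j\in L_{k_j}$ be a leader for $w_j$ with weight $\lambda_j$. Suppose that*

$$z_j\to x_*,\qquad\lambda_j\to\lambda,\qquad h_j/\operatorname{dist}(w_j,A_{k_j})\to0.$$

*Then $x_*$ is the limit of a $\lambda$-refining subsequence.*

*Proof.* Let $\ell_j$ be the iteration attached to $z_j\in L_{k_j}$ by Definition 4.1. Then $\alpha_{\ell_j}\le h_j/d_{\min}\to0$, so $\ell_j\to\infty$. Passing to a subsequence, we may take $\ell_j$ increasing.

Let $G$ be a Lipschitz constant of $F$ near $x_*$, and put $\eta_j=\sup_{0<t\le h_j}\bar\rho(t)/t$, which tends to zero. Consider a feasible poll point $z_j+\alpha_{\ell_j}d$ and set $t=\alpha_{\ell_j}\|d\|\le h_j$. For large $j$, the vector of Lemma 4.4 has $\|v\|\le(G+\sqrt m\,\eta_j)t$. Therefore

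$$\frac{\lambda^\top\big(F(z_j+\alpha_{\ell_j}d)-F(z_j)\big)}{t}\ \ge\ -\eta_j-\frac{(G+\sqrt m\,\eta_j)^2h_j}{2\operatorname{dist}(w_j,A_{k_j})}-G\|\lambda-\lambda_j\|.$$

The right side is independent of $d$ and tends to zero. □

### 4.2. Cones and generalized derivatives.

Let $T^{Cl}_\Omega(x)$ be the Clarke tangent cone [4]. A vector $d$ is *hypertangent* at $x$ if $x'+td'\in\Omega$ for all $x'\in\Omega$ near $x$, all $d'$ near $d$, and all small $t>0$. These vectors form an open cone $T^H_\Omega(x)$. When it is nonempty, its closure is $T^{Cl}_\Omega(x)$.

For $\psi$ Lipschitz near $x$ and $d\in T^H_\Omega(x)$, the Clarke–Jahn derivative is

$$\psi^\circ(x;d)=\limsup_{x'\to x,\ x'\in\Omega,\ t\downarrow0}\frac{\psi(x'+td)-\psi(x')}{t}.$$

It extends by continuity to $T^{Cl}_\Omega(x)$; see [1]. At an interior point of $\Omega$ it equals $\max_{g\in\partial\psi(x)}g^\top d$, where $\partial\psi(x)$ is the Clarke subdifferential. This set is compact and convex, and reduces to the gradient under strict differentiability [4].

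Following [7], $x$ is *Pareto–Clarke critical* if $\max_if_i^\circ(x;d)\ge0$ for all $d\in T^{Cl}_\Omega(x)$. For smooth $F$, we call $x$ *Pareto critical* if $\max_i\nabla f_i(x)^\top d\ge0$ for all such $d$.

Since $(\lambda^\top F)^\circ\le\sum_i\lambda_if_i^\circ$, Clarke stationarity of one weighted sum implies Pareto–Clarke criticality. The converse fails. For

$$F(x)=(x_1+2|x_2|+x_2,\ -x_1-2|x_2|+x_2)^\top$$

on $\mathbb R^2$, every point with $x_2=0$ has $f_1^\circ(x;d)+f_2^\circ(x;d)=4|d_2|+2d_2\ge0$. But stationarity of $\lambda^\top F$ would force $\lambda_1=\lambda_2$, and then $\lambda^\top F=x_2$.

In objective space we use the limiting normal cone $N_{A_*}(y)$ [16, Chapter 6]. It consists of the limits of vectors $t_i(w_i-y_i)$, where $t_i\ge0$, $y_i\to y$, and $y_i$ is a point of $A_*$ nearest to $w_i$.

### 4.3. Convergence results.

We first show that weighted refining subsequences occur everywhere on the limit front.

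**Theorem 4.7.** *Consider Algorithm 2.1 under Assumptions 4.1 and 4.2. Choose positive $\delta_j\to0$ with $h_j/\delta_j\to0$, for instance $\delta_j=\sqrt{h_j}$. Let $P_*$ be the set of all limit points of sequences $z_j\in P_{k_j}(\delta_j)$.*

*(i) $A_*=F(P_*)+\mathbb R^m_+$. In particular, every point of the limit front is $F(x_*)$ for some $x_*\in P_*$.*

*(ii) Every $x_*\in P_*$ is the limit of a $\lambda$-refining subsequence, for some $\lambda\in\Lambda$.*

*(iii) For every $y\in A_*$ and every $\lambda\in\Lambda$ with $-\lambda\in N_{A_*}(y)$, there is a $\lambda$-refining subsequence whose limit satisfies $F(x_*)\le y$ and $\lambda^\top F(x_*)=\lambda^\top y$.*

*Proof.* (i) The set $A_*$ is closed and stable under addition of $\mathbb R^m_+$, and $F$ is continuous on $X_0$. Hence $F(P_*)+\mathbb R^m_+\subseteq A_*$.

Conversely, let $y\in A_*$. Since the sets $A_k$ increase, there are $y_j\in A_{k_j}$ tending to $y$. By (4.3), some $z_j\in P_{k_j}(\delta_j)$ has $F(z_j)\le y_j+(\sqrt m-1)\delta_j\mathbf 1$. These points lie in the compact set $X_0$, and any limit point $x_*$ has $F(x_*)\le y$. Equality holds if $y$ is minimal.

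(ii) Take a subsequence along which $z_j\to x_*$ and the weights converge. By (4.2), Lemma 4.6 applies.

(iii) Write $\lambda=\lim_it_i(y_i-w_i)$ as in the definition of the normal cone. Since $\lambda\ne0$, we may assume $w_i\notin A_*$. Replacing $w_i$ by $(w_i+y_i)/2$ and doubling $t_i$, we may also assume that $y_i$ is the only point of $A_*$ nearest to $w_i$.

Fix $i$. Let $z_{ij}\in L_{k_j}$ be a leader for $w_i$ with weight $\lambda_{ij}$, and put $p_{ij}=w_i+(F(z_{ij})-w_i)_+$. Then $p_{ij}$ is a point of $A_{k_j}$ nearest to $w_i$, and

$$F(z_{ij})\le p_{ij},\qquad\lambda_{ij}^\top F(z_{ij})=\lambda_{ij}^\top p_{ij}.\tag{4.5}$$

As $j\to\infty$, the distance $\|p_{ij}-w_i\|$ decreases to $\operatorname{dist}(w_i,A_*)>0$. Uniqueness of the nearest point gives $p_{ij}\to y_i$. Consequently $\lambda_{ij}\to(y_i-w_i)/\|y_i-w_i\|_1$, and these vectors in turn tend to $\lambda$ as $i\to\infty$.

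We can thus choose an increasing sequence $j=j(i)$ along which

$$p_{ij}\to y,\qquad\lambda_{ij}\to\lambda,\qquad h_j/\operatorname{dist}(w_i,A_{k_j})\to0.$$

Along a further subsequence, $z_{ij}$ converges. Apply Lemma 4.6 and pass to the limit in (4.5). □

The next result turns these subsequences into stationarity. In [7, Theorem 4.8], the objective that fails to decrease depends on the direction. Here one function serves for all directions.

**Theorem 4.8.** *Under Assumptions 4.1 and 4.2, let $\{x_k\}_{k\in K}$ be a $\lambda$-refining subsequence converging to $x_*$, and put $\psi=\lambda^\top F$.*

*(i) $\psi^\circ(x_*;d)\ge0$ for every hypertangent refining direction $d$. If $T^H_\Omega(x_*)\ne\emptyset$ and the refining directions are dense among the unit vectors of $T^{Cl}_\Omega(x_*)$, then $\psi^\circ(x_*;d)\ge0$ on all of $T^{Cl}_\Omega(x_*)$.*

*(ii) If $\psi$ is strictly differentiable at $x_*$, then $\nabla\psi(x_*)^\top d\ge0$ on the closed convex cone generated by the refining directions.*

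*(iii) If $x_*$ is interior to $\Omega$ and $\kappa=\liminf_{k\in K}\operatorname{cm}(D_k)>0$, then*

$$\operatorname{dist}(0,\partial\psi(x_*))\le\frac{\sqrt{1-\kappa^2}}{\kappa}\operatorname{diam}\partial\psi(x_*).$$

*Proof.* Let $d=\lim_{k\in K'}d_k/\|d_k\|$ be a refining direction, and put $t_k=\alpha_k\|d_k\|\to0$. By (4.4) and Lipschitz continuity,

$$\liminf_{k\in K'}\frac{\psi(x_k+t_kd)-\psi(x_k)}{t_k}\ge0.\tag{4.6}$$

This proves the first claim of (i). For the second, $T^H_\Omega(x_*)$ is open and dense in $T^{Cl}_\Omega(x_*)$. Every unit tangent vector is therefore a limit of hypertangent refining directions, and we conclude by continuity and positive homogeneity.

Under strict differentiability, the quotient in (4.6) tends to $\nabla\psi(x_*)^\top d$. Linearity gives (ii).

For (iii), let $g$ be the element of least norm in $\partial\psi(x_*)$, and assume $g\ne0$. All poll points are feasible for large $k\in K$. By compactness of the unit sphere, there is a refining direction of the form

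$$d=-\theta g/\|g\|+u,\qquad\theta\ge\kappa,\quad u^\top g=0,\quad\|u\|\le\sqrt{1-\kappa^2}.$$

By (i), some $g'\in\partial\psi(x_*)$ has $g'^\top d\ge0$. The minimality of $g$ gives $g'^\top g\ge\|g\|^2$. Thus

$$0\le g'^\top d\le-\kappa\|g\|+(g'-g)^\top u\le-\kappa\|g\|+\sqrt{1-\kappa^2}\,\|g'-g\|.\qquad\square$$

Combining the two theorems gives convergence without density. The hypotheses on the directions can be checked before the run.

**Corollary 4.9.** *Consider Algorithm 2.1 under Assumptions 4.1 and 4.2, with $F$ continuously differentiable near $X_0$. Suppose that one of the following holds.*

*(a) $\Omega=\mathbb R^n$ and $\inf_k\operatorname{cm}(D_k)>0$.*

*(b) $\Omega$ is a polyhedron, and every $D_k$ contains a fixed set $D$ such that $D\cap T^{Cl}_\Omega(x)$ generates $T^{Cl}_\Omega(x)$ for each $x\in\Omega$.*

*Then every point of $P_*$ is Pareto critical, and every point of the limit front is the value of such a point. This applies in particular to coordinate polling on $\mathbb R^n$ or on a box.*

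*Proof.* Let $x_*\in P_*$, and take a $\lambda$-refining subsequence converging to it. In case (a), Theorem 4.8(iii) gives $\nabla(\lambda^\top F)(x_*)=0$.

In case (b), let $d\in D\cap T^{Cl}_\Omega(x_*)$. A step along $d$ preserves the inequalities active at $x_*$. The others hold at $x_k+\alpha_kd$ for large $k\in K$, since these points tend to $x_*$. So $d/\|d\|$ is a refining direction. By Theorem 4.8(ii), $\nabla(\lambda^\top F)(x_*)^\top d\ge0$ on the whole tangent cone.

In both cases $x_*$ is Pareto critical. The claim about the front is Theorem 4.7(i). □

The same argument applies to Theorem 4.7(iii). Every normal to the limit front is thus, up to sign and scale, a KKT weight vector at a limit point with that objective value.

**Pruning cannot be omitted.** The full lists may retain a noncritical point. Let $Q=[-1,1]^2$ and $Q_\pm=Q\pm(4,0)$, and let $\Omega$ be the union of the three squares. This set is locally a box, so the proof of Corollary 4.9 applies. Take a smooth $F$ with

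$$F=(3x_2-2x_1,\ 3x_1-2x_2)\text{ on }Q,\quad F=(1+x_2)(-4,2)\text{ on }Q_+,\quad F=(1+x_2)(2,-4)\text{ on }Q_-.$$

Start from the three centers with $\alpha_0=1$ and the parameters of Section 3. Select the largest step first, and the origin last among ties.

Distinct values on $Q_+\cup Q_-\cup\{0\}$ do not dominate each other. Suppose that all earlier polls at the origin have failed, and that it is selected with step $\alpha$. Every other list point has then failed a poll with step $\alpha$. In each outer square, the least value of $1+x_2$ on the list is a positive multiple of $\alpha$. It equals $\alpha$, since otherwise a step along $-e_2$ would have been accepted.

The list therefore contains the values $\alpha(-4,2)$ and $\alpha(2,-4)$. They dominate the four poll values $\pm\alpha(-2,3)$ and $\pm\alpha(3,-2)$, so this poll fails too. The origin stays in the list forever, although $(-1,-1)$ decreases both objectives there.

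## 5. What a finite tolerance certifies.

We now estimate the quality of a single settled list.

**Assumption 5.1.** *Each $\nabla f_i$ is Lipschitz continuous on $\Omega$ with constant $M>0$, and $\bar\rho(t)\le ct^2$ for some $c\ge0$. Either $\Omega=\mathbb R^n$ and each $D_k$ consists of unit vectors with $\operatorname{cm}(D_k)\ge\kappa>0$, or $\Omega$ is a box, $D_k=\{\pm e_1,\ldots,\pm e_n\}$, and $\kappa=1/\sqrt n$.*

Let $G$ bound the spectral norm of the Jacobian of $F$ at the points of $\Omega$ within distance $1$ of $X_0$. We use the usual criticality measure (compare [9])

$$\mu(x)=\max_{x+u\in\Omega,\ \|u\|\le1}\ \min_i\big(-\nabla f_i(x)^\top u\big),$$

which vanishes exactly at Pareto critical points.

### 5.1. Nonconvex objectives.

**Theorem 5.1.** *Let Assumptions 4.1 and 5.1 hold, let $h,\delta\in(0,1]$, and let $L_k$ be $h$-settled. Then every $x\in P_k(\delta)$ satisfies*

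$$\mu(x)\le\frac{Ch}{\kappa\delta},\qquad C=\frac M2+c+G+\frac{(G+\sqrt m\,c)^2}{2}.$$

*Proof.* Let $\lambda$ be the weight of $x$, let $g=\nabla(\lambda^\top F)(x)$, and put $a=\alpha_{\ell(x)}\le h$. For a feasible poll direction $d$, the vector of Lemma 4.4 satisfies

$$\|v\|\le(G+\sqrt m\,c)a,\qquad\lambda^\top v\le a\,g^\top d+(M/2+c)a^2.$$

That lemma and (4.2) give $-g^\top d\le\xi$, where $\xi=(C-G)h/\delta$.

It suffices to bound $-g^\top u$ when $x+u\in\Omega$ and $\|u\|\le1$. If $\Omega=\mathbb R^n$, then $\|g\|\le\xi/\kappa$ and we are done.

For a box, consider an index $i$ with $u_i\ne0$. If $x+a\operatorname{sign}(u_i)e_i$ is feasible, then $-g_iu_i\le\xi|u_i|$. Otherwise $|u_i|<h$, so $-g_iu_i\le h|g_i|$. Summing gives $-g^\top u\le\sqrt n(\xi+Gh)\le Ch/(\kappa\delta)$. □

Counting iterations (Section A.2) yields a complexity bound.

**Corollary 5.2.** *Under Assumptions 4.1 and 5.1, let $\bar\rho(t)=ct^2$ with $c>0$, $\gamma=1$, $L_0=\{x_0\}$, and $|D_k|\le n_D$, and omit the search step. Given $\delta,\epsilon\in(0,1]$, take $\tau_1=\beta_1\min\{1,\alpha_0,\kappa\delta\epsilon/C\}$. The first stage then uses $O(n_D^2(\kappa\delta\epsilon)^{-2m})$ evaluations of $F$, and $\mu\le\epsilon$ on all of $P_{k_1}(\delta)$.*

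For fixed $\delta$, this is the power $\epsilon^{-2m}$ appearing in [6, 12], without their assumption that a common descent direction is polled.

By (4.3), Theorem 5.1 trades a loss of order $\delta$ in the objectives for criticality of order $h/\delta$. This trade-off cannot be improved.

**Proposition 5.3.** *Let $0<h\le\delta\le1$, and let $\bar\rho$ be any forcing function. There is a smooth biobjective problem on $[-3,3]^3$, with first and second derivatives bounded independently of $h$ and $\delta$, with the following property. From a suitable initial list, coordinate polling produces an $h$-settled list that contains $0$, and every list point with $F(x)\le F(0)+\delta\mathbf 1$ has $\mu(x)\ge h/(20\delta)$.*

*Proof.* Write $s=x_1+x_2$, $r=x_1-x_2$, $t=x_3$, $\chi=\cos^2t$, and $b=2\delta$. Define $F=(q+p,\ q-p)^\top$, where

$$p=b\sin t+\chi s,\qquad q=\frac{-p^2+\chi^2(s^2+hr)}{4b}=-\frac b4\sin^2t-\frac12\chi s\sin t+\frac{h}{4b}\chi^2r.$$

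The last expression gives the uniform bounds on the derivatives.

The segment $\Gamma=\{(0,0,t):|t|\le\pi/2\}$ is mapped onto the arc $q=-p^2/(4b)$, $|p|\le b$. Along it $f_1$ increases and $f_2$ decreases strictly, so $\Gamma$ is nondominated.

Consider a coordinate step of length $h$ from a point of $\Gamma$. At the new point, either $s=r=0$ or $|s|=|r|=h$. In both cases $q\ge-p^2/(4b)$. Also $|p|\le b|\sin t|+h\cos^2t\le b$, because $h\le b/2$. The new value therefore lies in $F(\Gamma)+\mathbb R^2_+$.

Choose a finite $L_0\subset\Gamma$, containing $0$, such that each point of $F(\Gamma)$ is within $\bar\rho(h)$ of $F(L_0)$. With $\alpha_0=\tau_1=h$ and no search step, every poll of the first stage fails. The list is then $h$-settled.

On $\Gamma$ we have $F(0)=0$ and $\max(f_1,f_2)\ge\frac34b|\sin t|$. So $F(x)\le\delta\mathbf 1$ forces $|\sin t|\le2/3$, and hence $\chi\ge5/9$. Along the feasible unit vector $(-1,1,0)/\sqrt2$, both objectives decrease at the rate $\sqrt2\chi^2h/(8\delta)\ge h/(20\delta)$. □

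### 5.2. Convex objectives.

For convex objectives we can compare the list with the true Pareto front. Balancing $\delta$ against $h/\delta$ suggests an error of order $\sqrt h$. The true order is $h$, with no strong convexity or rank condition. The proof introduces an auxiliary variable $z$ that absorbs the first-order effect of each poll step.

**Theorem 5.4.** *Let Assumptions 4.1 and 5.1 hold with $\Omega=\mathbb R^n$, let all $f_i$ be convex, and let $L_k$ be $h$-settled. Put $R=\operatorname{diam}X_0$, $\bar M=M+2c$, and*

$$H=\bar Mh^2+\frac{4\sqrt m\,\bar MRh}{\kappa},\qquad E=\Big(\sqrt m+\frac2{\kappa^2}\Big)H.$$

*Then, for every $\bar x\in\mathbb R^n$, there is $x\in L_k$ with*

$$F(x)\le F(\bar x)+(mE+Gh/\kappa)\mathbf 1.$$

*Proof. Step 1: choice of weights.* Consider the logarithmic barrier

$$(x,t)\mapsto t-E\sum_i\log\big(t-f_i(x)+f_i(\bar x)\big).$$

Each $f_i$ is convex and has a nonempty compact level set. It is therefore bounded below, and all its level sets are bounded. On a level set of the barrier, it follows in turn that $t$ is bounded, that $x$ is bounded, and that the arguments of the logarithms are bounded away from zero. So the barrier has a minimizer $(\tilde x,\tilde t)$.

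Put $\lambda_i=E/(\tilde t-f_i(\tilde x)+f_i(\bar x))>0$. Stationarity gives $\lambda\in\Lambda$ and $\sum_i\lambda_i\nabla f_i(\tilde x)=0$. Thus $\tilde x$ minimizes $\lambda^\top F$, and in particular $\tilde x\in X_0$. Moreover, $\tilde t=mE+\lambda^\top(F(\tilde x)-F(\bar x))\le mE$, so

$$f_i(\tilde x)+E/\lambda_i\le f_i(\bar x)+mE\quad\text{for all }i.\tag{5.1}$$

*Step 2: the effect of one poll step.* Define $g=(g_1,\ldots,g_m)^\top$ by $g_i(x)=\lambda_i(f_i(x)-f_i(\tilde x))$. Let $J(x)$ be its Jacobian and $\tilde J=J(\tilde x)$, so that $\mathbf 1^\top\tilde J=0$. For $z\in\mathbb R^n$ put

$$T(x,z)=\|(g(x)-\tilde Jz)_+\|_1\ \ge\ \mathbf 1^\top g(x).$$

A convex function with $\bar M$-Lipschitz gradient satisfies [14, Theorem 2.1.5]

$$\|\nabla f_i(x)-\nabla f_i(\tilde x)\|^2\le2\bar M\big(f_i(x)-f_i(\tilde x)-\nabla f_i(\tilde x)^\top(x-\tilde x)\big).$$

Averaging with the weights $\lambda_i$ and applying the Cauchy–Schwarz inequality gives $\|(J(x)-\tilde J)d\|_1^2\le2\bar M\,\mathbf 1^\top g(x)$ for every unit vector $d$.

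Let $x\in L_k$, $a=\alpha_{\ell(x)}\le h$, and $d\in D_{\ell(x)}$. By (4.1), some $x'\in L_k$ has $F(x')\le F(x+ad)+ca^2\mathbf 1$. With $z'=z+ad$, Taylor's bound gives

$$g(x')-\tilde Jz'\le g(x)-\tilde Jz+v,\qquad v=a(J(x)-\tilde J)d+\tfrac12\bar Ma^2\lambda,\tag{5.2}$$

where

$$\|v\|_1\le a\sqrt{2\bar MT(x,z)}+\tfrac12\bar Ma^2.\tag{5.3}$$

Since $T(x',z')\le T(x,z)+\|v\|_1$, we obtain

$$\sqrt{T(x',z')}\le\sqrt{T(x,z)}+a\sqrt{\bar M/2}.\tag{5.4}$$

*Step 3: a pair with $T$ and $\|z\|^2$ of order $h$.* Put $\eta=\bar Mh^2$. Choose $(x,z)\in L_k\times\mathbb R^n$ minimizing

$$r+\tfrac12\bar M\|z\|^2,\qquad\text{where }r=\sqrt{\|u_+\|^2+\eta^2},\quad u=g(x)-\tilde Jz.$$

Let $\nu=u_+/r$, so that $\nu\ge0$ and $\|\nu\|\le1$. Stationarity in $z$ gives $\bar Mz=\tilde J^\top\nu$. Since $T(x,z)\le\sqrt m\,r$ and $\bar Ma^2\le r$, (5.3) yields

$$\|v\|^2\le(4\sqrt m+\tfrac12)\bar Ma^2r.$$

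By (5.2), the value $r'$ at $(x',z')$ satisfies $r'^2\le\|u_++v\|^2+\eta^2$. Hence $r'\le r+\nu^\top v+\|v\|^2/(2r)$. Minimality now gives

$$0\le\nu^\top v+\frac{\|v\|^2}{2r}+\bar Ma\,z^\top d+\tfrac12\bar Ma^2\le a\,\nu^\top J(x)d+(2\sqrt m+\tfrac54)\bar Ma^2.$$

This holds for every $d\in D_{\ell(x)}$, so $\|J(x)^\top\nu\|\le4\sqrt m\,\bar Mh/\kappa$.

The function $\nu^\top g$ is convex and vanishes at $\tilde x$, and $\|x-\tilde x\|\le R$. Thus $\nu^\top g(x)\le4\sqrt m\,\bar MRh/\kappa$. On the other hand,

$$\nu^\top g(x)=\nu^\top u+\bar M\|z\|^2\ge r-\eta+\bar M\|z\|^2.$$

We conclude that $r+\bar M\|z\|^2\le H$.

*Step 4: removing $z$.* Start from this pair, $(x^0,z^0)=(x,z)$. While $\|z^p\|>h/\kappa$, choose $d\in D_{\ell(x^p)}$ with $d^\top z^p\le-\kappa\|z^p\|$, and let $(x^{p+1},z^{p+1})$ be the pair given by Step 2. With $a_p=\alpha_{\ell(x^p)}<\kappa\|z^p\|$ we have

$$\|z^{p+1}\|^2\le\|z^p\|^2-\kappa a_p\|z^p\|,\qquad\text{so}\qquad\|z^{p+1}\|\le\|z^p\|-\kappa a_p/2.$$

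The $a_p$ take finitely many positive values. The process therefore stops at some index $N$, and $\sum_pa_p\le2\|z\|/\kappa$. By (5.4) and the Cauchy–Schwarz inequality,

$$T(x^N,z^N)\le\Big(m^{1/4}\sqrt r+\frac{\sqrt{2\bar M}\,\|z\|}{\kappa}\Big)^2\le\Big(\sqrt m+\frac2{\kappa^2}\Big)H=E.$$

Thus $g_i(x^N)\le E+\lambda_i\nabla f_i(\tilde x)^\top z^N\le E+\lambda_iGh/\kappa$. Divide by $\lambda_i$ and use (5.1). □

The order $h$ is sharp. Take $F(x)=(x^2,(x-1)^2)^\top$ on $\mathbb R$, with $L_0=\{0\}$, $\alpha_0=1$, the parameters of Section 3, and $\tau_1=h=2^{-j}\le1/2$. The first stage ends with an $h$-settled list contained in $h\mathbb Z$. Every point of $h\mathbb Z$ is worse than $\bar x=(1+h)/2$ by at least $3h/8$ in one objective.

## 6. Conclusions.

Thin descent cones stop a direct search that follows one point. They do not stop DMS when it keeps its list and reduces the step sizes in stages. For smooth problems with a compact level set and at most linear constraints, a fixed conforming set of directions makes the whole limit front Pareto critical. The pruned lists identify points that realize this front, and under the assumptions of Section 5 the step size tolerance gives bounds of sharp order.

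In the nonconvex case these are first-order statements, and the limit front need not be the global Pareto front. Two questions remain open here. One is whether Theorem 5.4 extends to bound constraints. The other is whether a plain first-in first-out ordering, run forever without stages, can fail as the ordering of Section 3 does.

## Appendix A.

### A.1. Finiteness of the stages.

*Proof of Lemma 4.2.* Suppose first that $\bar\rho$ is a forcing function. Let $F(X_0)$ lie in a cube of side $W$. Fix $a>0$ and put $\rho_a=\bar\rho(a\min\{1,d_{\min}\})$.

From each successful iteration with $\alpha_k\ge a$, choose one point that enters the list. If $x'$ is chosen later than $x$, the acceptance test gives $f_i(x')+\rho_a<f_i(x)$ for some $i$. The chosen values are thus more than $\rho_a$ apart in the maximum norm. The number of these iterations is at most

$$N(a)=(1+W/\rho_a)^m.\tag{A.1}$$

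This is the packing argument of [6, 7]. Taking $a=\tau_j$ shows that stage $j$ has finitely many successful iterations.

The same is true if $\bar\rho=0$. The compact set $X_0$ then contains only finitely many trial points of the stage, and no point is accepted twice.

After the last success of a stage, each iteration multiplies one of finitely many step sizes by at most $\beta_2$. The stage therefore ends. All step sizes in $L_{k_j}$ are positive and below $\tau_j\to0$, so $k_j\to\infty$.

Every iteration before $k_j$ uses a step size of at least $\tau_j$. Each $x\in L_{k_j}$ thus entered the list with step size at least $\tau_j$, and now has a smaller one. This drop occurred at an unsuccessful iteration $\ell$ centered at $x$, for which $\beta_1\alpha_\ell<\tau_j$. Hence $\alpha_\ell\|d\|\le\omega(\tau_j/\beta_1)$ for all $d\in D_\ell$. □

### A.2. Counting function evaluations.

*Proof of Corollary 5.2.* Assumption 4.2 holds with $d_{\min}=1$ and $\omega(t)=t$. The bound on $\mu$ then follows from Lemma 4.2 and Theorem 5.1.

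By (A.1), $N(a)\le(\alpha_0^2+W/c)^ma^{-2m}$ for $a\le\alpha_0$. There are at most $N(\tau_1)$ successful iterations.

Since $\gamma=1$, at most $1+n_DN(a)$ points ever have a step size of at least $a$. Each is the center of at most one unsuccessful iteration with step size in $[a,a/\beta_2)$. Summing over $a=\tau_1\beta_2^{-i}\le\alpha_0$, $i=0,1,\ldots$, gives $O(n_D\tau_1^{-2m})$ unsuccessful iterations. Every iteration uses at most $n_D$ evaluations. □
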